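# Non U-Shaped Aggregation of Vacillatory Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is U-shaped if it finds a correct hypothesis, replaces it by a wrong one and later becomes correct again. This paper asks when a team of learners can be merged into a single learner without U-shapes. All learning is in the limit and from positive data. Suppose that $a$ out of $c$ team members succeed, each vacillating in the limit between at most $b$ correct grammars. A majority vote gives one behaviourally correct learner whenever $a/c>1/2$. It is shown that one *non U-shaped* behaviourally correct learner can always be obtained if and only if $(6-b)a>3c$. So the cut-off is $3/5$ for explanatory learners and $3/4$ for learners with two final grammars. The case $a=c=1$ is the result of Carlucci, Case, Jain and Stephan that U-shapes can be removed from vacillation between two grammars but not between three. The cut-off $3/5$ is unchanged if no team member is U-shaped itself. Both cut-offs also hold for probabilistic learners, and an exact criterion is given for teams with arbitrary winning coalitions and individual vacillation bounds.

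## 1 Introduction and Motivation

Children who have learned to say "went" often pass through a period of saying "goed" before they return to the correct form. Such behaviour is called *U-shaped*. Gold's model of language learning [10] has been used to ask whether a learning task can force it; see [4] for a survey. The present paper studies one possible cause of U-shapes, the need to merge the opinions of several learners into one.

In Gold's model a machine reads a *text*, that is, a listing of a language, and keeps conjecturing grammars. Learning is *behaviourally correct* ($\mathbf{TxtBc}$) if almost all conjectures generate the language. It is *vacillatory* with bound $b$ ($\mathbf{TxtFex}_b$) if, in addition, at most $b$ grammars are used from some point on [6]. The case $b=1$ is *explanatory* learning ($\mathbf{TxtEx}$). An $[a,c]$-*team* consists of $c$ learners of which at least $a$ have to succeed [14]. The prefix $\mathbf{NUSh}$ forbids U-shapes.

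U-shapes can always be avoided in explanatory learning [1], but not in behaviourally correct learning [1,9]. Carlucci, Case, Jain and Stephan [5] found where the change occurs:
$$\mathbf{TxtFex}_2\subseteq\mathbf{NUShTxtBc}\qquad\text{and}\qquad\mathbf{TxtFex}_3\not\subseteq\mathbf{NUShTxtBc}.$$
They also introduced non U-shaped teams and used them to simulate a single vacillating learner.

Replacing a team by a single learner is called *aggregation*. Jain and Sharma [11,12] studied it without regard to U-shapes. They showed that the success ratio $2/3$ is the cut-off for aggregating $\mathbf{TxtEx}$-teams into one $\mathbf{TxtEx}$-learner, and that $5/6$ is the corresponding cut-off for $\mathbf{TxtFex}_2$. If the single learner need only be behaviourally correct, every ratio above $1/2$ suffices: one conjectures the set of numbers generated by a majority of the current hypotheses. Such a vote, however, can be right, then wrong, then right again. This suggests the following question.

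*How reliable must a team be for a single non U-shaped learner to replace it?*

Corollary 12 gives the answer. For all positive integers $a\le c$ and $b$,
$$[a,c]\mathbf{TxtFex}_b\subseteq\mathbf{NUShTxtBc}\iff(6-b)\,a>3c.$$
For $b=1,2,3$ the ratio has to exceed $3/5$, $3/4$ and $3/3$, respectively. So the step from two to three grammars in [5] is the point at which the cut-off reaches $1$. The lower bound also yields five explanatory learners, none of which ever gives up a correct hypothesis and three of which always succeed, such that every single learner for the same class is U-shaped.

The main contribution is the positive direction. It cannot be obtained by aggregating the team into a $\mathbf{TxtFex}_2$-learner and then applying [5], since $[5,6]\mathbf{TxtFex}_2\not\subseteq\mathbf{TxtFex}_2$ [11]. It rests on a new learner (Theorem 7) for arbitrarily long lists of grammars, which contains the learner for two grammars in [5, Theorem 20] as a special case. The negative direction adapts the diagonalizations of [5,9].

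Section 2 fixes the notation. Section 3 constructs the new learner, and Section 4 applies it to teams. Section 5 proves the matching negative result. Section 6 treats probabilistic learners and returns to the comparison with $\mathbf{TxtFex}_2$. Section 7 summarizes the results.

## 2 Preliminaries

Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial computable functions and let $W_e$ be the domain of $\varphi_e$. Intervals are intervals of natural numbers. The part of $W_e$ enumerated by stage $s$ is $W_{e,s}$, with the convention $W_{e,s}\subseteq[0,s)$. A *language* is an r.e. set, and $\langle\cdot,\cdot\rangle$ is a computable pairing function. Finite objects are identified with their codes, and "first" means "with least code".

A *sequence* is a finite string over $\mathbb N\cup\{\#\}$. Its *content* is the set of numbers occurring in it, and $\mathrm{seg}(L)$ is the set of sequences with content in $L$. A *text* for $L$ is an infinite string $T$ with content $L$. Its prefix of length $t$ is $T[t]$. A *learner* is a total computable map from sequences to numbers.

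**Definition 1** [5,6,10] Let $b\in\{1,2,\ldots,*\}$. A learner $b$-*succeeds* on a text for $L$ if there is a set of at most $b$ indices for $L$ which contains all its hypotheses on this text from some point on. Here "at most $*$" means "finitely many". A class $\mathcal L$ is in $\mathbf{TxtFex}_b$ if some learner $b$-succeeds on all texts for all members of $\mathcal L$. Furthermore, $\mathbf{TxtEx}=\mathbf{TxtFex}_1$.

A learner $\mathbf M$ $\mathbf{TxtBc}$-*learns* $\mathcal L$ if, for every $L\in\mathcal L$ and every text $T$ for $L$, one has $W_{\mathbf M(T[t])}=L$ for almost all $t$. It is *non U-shaped* on $\mathcal L$ if, for all such $L,T$ and all $t$,
$$W_{\mathbf M(T[t])}=L\ \Longrightarrow\ W_{\mathbf M(T[t+1])}=L.$$
The classes having a learner with both properties form $\mathbf{NUShTxtBc}$.

**Definition 2** A *team type* $\Theta=(b_1,\ldots,b_c;\mathcal W)$ consists of bounds $b_i\in\{1,2,\ldots,*\}$ and a nonempty family $\mathcal W$ of subsets of $\{1,\ldots,c\}$, the *winning coalitions*. A class $\mathcal L$ is $\Theta$-*learnable* if there are learners $\mathbf M_1,\ldots,\mathbf M_c$ with the following property. For every text $T$ for a member of $\mathcal L$ there is a $B\in\mathcal W$ such that $\mathbf M_i$ $b_i$-succeeds on $T$ for all $i\in B$.

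The criterion $[a,c]\mathbf{TxtFex}_b$ is the case where all $b_i$ equal $b$ and $\mathcal W$ consists of the sets with at least $a$ elements. For $b=1$ it is written $[a,c]\mathbf{TxtEx}$. Following [5], $[a,c]\mathbf{NUShTxtEx}$ requires in addition that all $c$ learners are non U-shaped on $\mathcal L$.

Three known facts will be used. A sequence $\eta\in\mathrm{seg}(L)$ is *stabilizing* for a learner $\mathbf N$ on $L$ if $\mathbf N(\eta\tau)=\mathbf N(\eta)$ for all $\tau\in\mathrm{seg}(L)$.

**Lemma 3** [2,8] *A learner which converges on every text for $L$ has a stabilizing sequence on $L$.*

Otherwise one could build a text for $L$ by alternately forcing a mind change and appending the next element of $L$. The other two facts come from the proof of [5, Theorem 6].

**Lemma 4** *Let $b$ be finite. Let $F^b_{\mathbf M}(\sigma)$ be the set of the $b$ most recent distinct hypotheses of $\mathbf M$ on prefixes of $\sigma$, or of all of them if there are fewer. If $\mathbf M$ $b$-succeeds on a text $T$ for $L$, then $F^b_{\mathbf M}(T[t])$ converges to a set containing an index for $L$.*

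**Proof.** Order the hypotheses by their most recent use. Eventually the at most $b$ hypotheses which recur forever occupy the first places, and the order of the others no longer changes. ∎

The *agreement* of an index $e$ with $\sigma$ is the largest $x\le|\sigma|$ such that $W_{e,|\sigma|}$ and $\mathrm{content}(\sigma)$ coincide on $[0,x)$.

**Lemma 5** *Given indices $e_1,\ldots,e_n$ and a text $T$ for $L$, there are $x,u$ such that for all $i$ and all $\sigma\in\mathrm{seg}(L)$ extending $T[u]$, the agreement of $e_i$ with $\sigma$ is at least $x$ iff $W_{e_i}=L$.*

**Proof.** Choose $x$ such that each $W_{e_i}\ne L$ differs from $L$ on $[0,x)$. Choose $u\ge x$ such that $\mathrm{content}(T[u])$ and all $W_{e_i,u}$ have reached their final values on $[0,x)$. ∎

## 3 Learning from Ballots

The converging members of a team supply a list of grammars. They also give some information about which parts of this list can be correct. The next definition records both.

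**Definition 6** A *ballot* $\beta=(e_1,\ldots,e_n;\mathcal Q)$ consists of a list of indices and a nonempty family $\mathcal Q$ of subsets of $\{1,\ldots,n\}$. The numbers $1,\ldots,n$ are its *positions* and the members of $\mathcal Q$ its *quorums*. The ballot *supports* $L$ if there is a quorum $Q$ with $W_{e_i}=L$ for all $i\in Q$. It is *narrow* if there are no pairwise disjoint $Q_1,Q_2,Q_3\in\mathcal Q$.

Repetitions among $Q_1,Q_2,Q_3$ are allowed, so the quorums of a narrow ballot are nonempty. A narrow ballot supports at most two languages. For example, the sets of at least $k$ positions give a narrow ballot iff $n<3k$. Intersection conditions of this kind are familiar from distributed computing [3].

**Theorem 7** *There is a total computable function $\mathbf U$ such that, for every narrow ballot $\beta$, the learner $\sigma\mapsto\mathbf U(\beta,\sigma)$ $\mathbf{NUShTxtBc}$-learns the class of languages supported by $\beta$.*

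**Proof.** The idea is as follows. A hypothesis which runs ahead of the data is dangerous if it turns out to be a supported language with a supported proper subset. To control this, time is cut into epochs. During an epoch some quorum enumerates no large number, so any two quorums which do enumerate large numbers intersect. This gives a consensus set for the epoch. The consensus is kept behind the quorum which produces it. If a second quorum later enumerates exactly the consensus, no third quorum is left to support a proper subset. This suffices when there are finitely many epochs. When there are infinitely many, all supported languages are infinite, and premature hypotheses are made harmless by keeping them finite.

If $\beta$ is not a narrow ballot, $\mathbf U$ outputs an index for $\emptyset$. Now fix a narrow ballot and write $V_i=W_{e_i}$ and $V_{i,s}=W_{e_i,s}$. Everything below is uniform in $\beta$.

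Let $Q(\sigma)$ be the first quorum for which the least agreement of its indices with $\sigma$ is maximal. Lemma 5 gives:

**(1)** If $L$ is supported and $T$ is a text for $L$, there is a $u$ such that $V_i=L$ for all $i\in Q(\sigma)$ whenever $\sigma\in\mathrm{seg}(L)$ extends $T[u]$.

*Epochs.* Let $t_0=0$. Given $t_k<\infty$, call position $i$ $k$-*large at stage* $s$ if $V_{i,s}$ has an element $\ge t_k$. Call a quorum $k$-large at $s$ if all its positions are. Let $t_{k+1}$ be the least stage at which every quorum contains at least one $k$-large position. Then $t_{k+1}>t_k$. If there is no such stage, put $t_{k+1}=\infty$ and stop.

*Epoch* $k$ is the interval $[t_k,t_{k+1})$. The epochs partition $\mathbb N$, and one can compute the epoch containing a given number. They have two properties.

**(2)** If two quorums are each $k$-large at some stage of epoch $k$, they intersect.

**(3)** If $t_{k+1}<\infty$, every supported language has an element $\ge t_k$.

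For (2), at the later of the two stages both quorums are $k$-large, while some third quorum has no $k$-large position. That quorum is disjoint from both, so narrowness applies. For (3), a quorum supporting the language has a $k$-large position at stage $t_{k+1}$.

*Consensus sets.* Let $P_k$ be the set of all $x$ for which there are a stage $s$ in epoch $k$ and a quorum $Q$, $k$-large at $s$, such that
$$x\in V_{i,s}\ \text{ and }\ x<\max(V_{i,s})\qquad\text{for all }i\in Q.$$
Such a $Q$ is a *witness* for $x$. The sets $P_k$ are uniformly r.e. and $P_k\subseteq[0,t_{k+1})$. If $t_{k+1}<\infty$, the finite set $P_k$ is completely known at that stage.

Call $P_k$ *confirmed* if $t_{k+1}<\infty$ and there are a stage $s\ge t_{k+1}$ and a quorum $Q$ with $V_{i,s}=P_k$ for all $i\in Q$. This is a $\Sigma^0_1$ property of $k$.

**(4)** If $Q$ is $k$-large at some stage of epoch $k$, then $P_k\subseteq\bigcup_{i\in Q}V_i$.

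**(5)** If $t_{k+1}<\infty$ and $P_k$ is supported, then $P_k$ is confirmed.

**(6)** If $P_k$ is confirmed, no proper subset of $P_k$ is supported.

Property (4) holds because $Q$ meets every witness, by (2). Property (5) holds because $P_k$ is then finite.

For (6), suppose that $Q_1$ supports a proper subset of $P_k$ and that $Q_2$ confirms $P_k$ at stage $s\ge t_{k+1}$. Let $Q_3$ be a witness for $\max(P_k)$. Then $V_{i,s}$ is a proper subset of $P_k$ for $i\in Q_1$, equals $P_k$ for $i\in Q_2$, and has an element above $\max(P_k)$ for $i\in Q_3$. So the three quorums are pairwise disjoint, a contradiction.

*Provisional hypotheses.* Put $C(\sigma)=\mathrm{content}(\sigma)\cap[0,|\sigma|)$. Along a text for $L$ these sets increase and have union $L$.

Call $\sigma$ $k$-*licensed* if it has a prefix $\rho$, possibly $\sigma$ itself, such that $|\rho|$ is in epoch $k$ and $Q(\rho)$ is $k$-large at stage $|\rho|$. This property is decidable and is inherited by extensions.

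If $C(\sigma)=\emptyset$, let $Z(\sigma)=\emptyset$. Otherwise the *level* of $\sigma$ is the $k$ such that $\max(C(\sigma))$ lies in epoch $k$. Note that $t_k<|\sigma|$. Call $\sigma$ *early* if $|\sigma|<t_{k+1}$ and *late* otherwise. Define $Z(\sigma)$ by three cases.

- **(Wait)** If $\sigma$ is early and not $k$-licensed, then $Z(\sigma)=\emptyset$.
- **(Rule)** If $\sigma$ is $k$-licensed, $C(\sigma)\subseteq P_k$, and either $\sigma$ is early or $P_k$ is confirmed, then $Z(\sigma)=P_k$.
- **(Table)** Otherwise $Z(\sigma)=C(\sigma)$.

The condition of (Wait) is decidable. That of (Rule) is $\Sigma^0_1$ and implies $C(\sigma)\subseteq P_k$. Hence the sets $Z(\sigma)$ are uniformly r.e. In each case $Z(\sigma)\subseteq[0,t_{k+1})$.

**Claim A.** *Let $L$ be supported, let $\tau\in\mathrm{seg}(L)$ extend $\sigma$, and let $Z(\sigma)=L$. Then $Z(\tau)=L$.*

This is clear for $L=\emptyset$. Otherwise $\sigma$ has a level $k$ and does not fall under (Wait). Since
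$$C(\sigma)\subseteq C(\tau)\subseteq L\subseteq[0,t_{k+1}),$$
the level of $\tau$ is also $k$. If $\tau$ is early, then $\sigma$ is early, so $\sigma$ and $\tau$ are both $k$-licensed. Thus $\tau$ does not fall under (Wait) either.

Suppose that $\sigma$ falls under (Rule), so that $L=P_k$. Then $\tau$ is $k$-licensed and $C(\tau)\subseteq P_k$. If $\tau$ is late, $P_k$ is confirmed by (5). So $\tau$ falls under (Rule) and $Z(\tau)=L$.

Suppose that $\sigma$ falls under (Table), so that $C(\sigma)=C(\tau)=L$. If $\tau$ falls under (Table), there is nothing to prove. If $\tau$ falls under (Rule), then $L\subseteq P_k$. In this case $\tau$ is late, since otherwise $\sigma$ would be early and $k$-licensed and would itself fall under (Rule). So $P_k$ is confirmed, and (6) gives $Z(\tau)=P_k=L$. This proves Claim A.

**Claim B.** *If there is a last epoch $\ell$ and $T$ is a text for a supported language $L$, then $Z(T[t])=L$ for almost all $t$.*

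Again let $L\neq\emptyset$. First assume $L\subseteq[0,t_\ell)$. For large $t$ the sequence $T[t]$ is late and $C(T[t])=L$. Then (Table) gives $L$, and by (6) so does (Rule).

Now assume that $L$ has an element $\ge t_\ell$. For large $t$ the sequence $T[t]$ has level $\ell$ and is early. By (1), for large $t$ all positions of $Q(T[t])$ enumerate $L$, and this quorum is $\ell$-large at stage $t$. Hence $T[t]$ is $\ell$-licensed, and $P_\ell\subseteq L$ by (4). It follows that $C(T[t])\subseteq Z(T[t])\subseteq L$, which settles the case of finite $L$. If $L$ is infinite, a quorum supporting $L$ is a witness for every $x\in L$. Then $P_\ell=L$ and (Rule) applies. This proves Claim B.

*Final hypotheses.* Put
$$R(\sigma)=Z(\sigma)\cup\bigcup_{i\in Q(\sigma)}V_i.$$
Call $\sigma$ *settled* if $R(\sigma\tau)=R(\sigma)$ for all $\tau\in\mathrm{seg}(R(\sigma))$. Since the sets $R(\sigma)$ are uniformly r.e., this is a $\Pi^0_2$ property. Hence there are uniformly r.e. sets $I(\sigma)$ such that $I(\sigma)$ is infinite iff $\sigma$ is settled. Let $\mathbf U(\beta,\sigma)$ be an index of
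$$H(\sigma)=Z(\sigma)\ \cup\ \bigcup\big\{R(\sigma)\cap[0,t_m)\ :\ m\in I(\sigma),\ \ |\sigma|<t_m<t_{m+1}<\infty\big\}.$$
Let $L$ be supported and let $T$ be a text for $L$.

(Case 1) There are finitely many epochs.

Suppose $H(\sigma)\ne Z(\sigma)$, and let $m$ be the largest number occurring in the union. If $\sigma$ has a level $k$, then $t_k<|\sigma|<t_m$ and so $t_{k+1}\le t_m$. Therefore $Z(\sigma)\subseteq H(\sigma)\subseteq[0,t_m)$. By (3), neither set is supported. Thus, for every $\sigma$, one has $H(\sigma)=L$ iff $Z(\sigma)=L$. Claims A and B complete this case.

(Case 2) There are infinitely many epochs.

By (3), $L$ is infinite, whereas every $Z(\sigma)$ is finite. So $H(\sigma)=R(\sigma)$ if $\sigma$ is settled, and $H(\sigma)$ is finite otherwise.

Suppose $H(T[t])=L$. Then $T[t]$ is settled and $R(T[t])=L$. So $R$ takes the value $L$ on all extensions of $T[t]$ in $\mathrm{seg}(L)$. These extensions are therefore settled too, and $H$ takes the value $L$ on them. Thus the learner is non U-shaped, and it remains to find one correct hypothesis.

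Take $u$ as in (1). Choose $v\ge u$ such that $T[v]$ has a level $j$ with $t_j\ge u$. Let $\sigma\in\mathrm{seg}(L)$ extend $T[v]$, and let $k\ge j$ be its level. If $\sigma$ is $k$-licensed by a prefix $\rho$, then $|\rho|\ge t_k\ge u$, so (1) and (4) give $P_k\subseteq L$. Hence $Z(\sigma)\subseteq L$ in all cases, and $R(\sigma)=L$ by (1). So $T[v]$ is settled and $H(T[v])=L$. ∎

The ballot need not be given in advance. It is enough to find it in the limit. The device of spoiling premature hypotheses with a set $E$ is taken from the proof of [5, Theorem 16].

**Theorem 8** *Suppose that on every text for every $L\in\mathcal L$ the learner $\mathbf N$ converges to a narrow ballot supporting $L$. Then $\mathcal L\in\mathbf{NUShTxtBc}$.*

**Proof.** If $\eta$ is stabilizing for $\mathbf N$ on $L\in\mathcal L$, then $\mathbf N(\eta)$ is a narrow ballot supporting $L$, since $\eta$ extends to a text for $L$.

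There is an r.e. set $E$ such that $E\cup D\notin\mathcal L$ for all finite $D$. If $\mathbb N\notin\mathcal L$, take $E=\mathbb N$. Otherwise let $\eta$ be stabilizing on $\mathbb N$. Every member of $\mathcal L$ containing $\mathrm{content}(\eta)$ is supported by $\mathbf N(\eta)$, so there are at most two such members. Any sufficiently large finite superset of $\mathrm{content}(\eta)$ then serves as $E$.

Say that $\eta$ *passes at* $\sigma$ if $\mathrm{content}(\eta)\subseteq\mathrm{content}(\sigma)$ and $\mathbf N(\eta\tau)=\mathbf N(\eta)$ for all $\tau\in\mathrm{seg}(\mathrm{content}(\sigma))$ with $|\eta\tau|\le|\sigma|$. This is decidable, and $\#^{|\sigma|}$ passes at $\sigma$. Define a candidate $\eta_\sigma$ by recursion on $|\sigma|$. Keep the previous candidate if there is one and it passes at $\sigma$. Otherwise take the first sequence which passes at $\sigma$.

Along a text for $L\in\mathcal L$, a discarded candidate never passes again. A stabilizing sequence on $L$, which exists by Lemma 3, passes forever once its content has appeared. So the candidates converge, and their limit is stabilizing on $L$.

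The new learner $\mathbf M$ outputs on $\sigma$ an index of the following enumeration. Enumerate $Y=W_{\mathbf U(\mathbf N(\eta_\sigma),\sigma)}$, and in parallel search for $\tau\in\mathrm{seg}(Y)$ with $\mathbf N(\eta_\sigma\tau)\ne\mathbf N(\eta_\sigma)$. If one is found, stop enumerating $Y$ and enumerate $E$. By the choice of $E$, for $L\in\mathcal L$ and $\sigma\in\mathrm{seg}(L)$,
$$W_{\mathbf M(\sigma)}=L\iff\eta_\sigma\text{ is stabilizing on }L\ \text{ and }\ W_{\mathbf U(\mathbf N(\eta_\sigma),\sigma)}=L.$$

So on a text for $L$, the learner $\mathbf M$ is wrong until its candidate is stabilizing on $L$. From then on the candidate $\eta$ is fixed, and $\mathbf M$ is correct exactly when $\mathbf U(\mathbf N(\eta),\cdot)$ is. Theorem 7 completes the proof. ∎

## 4 Teams without an Obstruction

Whether a team can be aggregated without U-shapes depends on one finite configuration.

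**Definition 9** An *obstruction* of the team type $(b_1,\ldots,b_c;\mathcal W)$ consists of coalitions $A,B_1,B_2,B_3\in\mathcal W$, not necessarily distinct, such that every $i\in A$ belongs to $B_h$ for at most $b_i$ values of $h$.

For $[3,5]\mathbf{TxtEx}$ an obstruction is given by $A=\{1,2,3\}$ and $B_h=\{h,4,5\}$. For $[3,4]\mathbf{TxtFex}_2$ one can take $A=\{1,2,3\}$ and $B_h=\{1,2,3,4\}-\{h\}$.

The next proof begins, like the simulations of Jain and Sharma [11,12], by selecting team members which converge.

**Theorem 10** *If $\Theta$ has no obstruction, every $\Theta$-learnable class is in $\mathbf{NUShTxtBc}$.*

**Proof.** Let $\mathbf M_1,\ldots,\mathbf M_c$ witness that $\mathcal L$ is $\Theta$-learnable. For $b_i\le2$ write $F_i=F^{b_i}_{\mathbf M_i}$. For $A\in\mathcal W$ write $A'=\{i\in A:b_i\le2\}$.

On input $T[t]$, the learner $\mathbf N$ takes the first pair $(A,u)$ with $A\in\mathcal W$ and $u\le t$ such that
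$$F_i(T[v])=F_i(T[u])\qquad\text{for all }i\in A'\text{ and }u\le v\le t.$$
Such a pair exists, since $u=t$ is allowed. Then $\mathbf N$ outputs the following ballot.

- The positions are the pairs $(i,e)$ with $i\in A'$ and $e\in F_i(T[u])$. Position $(i,e)$ carries the index $e$ and is *owned* by $i$.
- A set $Q$ of positions is a quorum if there is a $B\in\mathcal W$ such that every $i\in A'\cap B$ owns a position in $Q$.

This ballot is narrow. Suppose that $Q_1,Q_2,Q_3$ are pairwise disjoint quorums, with associated coalitions $B_1,B_2,B_3$. Each $i\in A'$ owns at most $b_i$ positions, so it belongs to at most $b_i$ of the $B_h$. For $i\in A-A'$ this is trivially true. So $A,B_1,B_2,B_3$ would be an obstruction.

Let $T$ be a text for $L\in\mathcal L$, and let $B$ be a winning coalition whose members succeed on $T$. By Lemma 4 some pair $(B,u)$ is eligible for all $t\ge u$. A pair which ceases to be eligible never becomes eligible again. Hence the chosen pair converges to some $(A,u)$, and $\mathbf N$ converges.

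For $i\in A'\cap B$, the set $F_i(T[u])$ is the limit of $F_i$ on $T$ and so contains an index for $L$. Thus the positions carrying indices for $L$ form a quorum. Theorem 8 applies. ∎

## 5 Teams with an Obstruction

The diagonalization in [5, Theorem 22] uses an infinite set, a finite table, and an overgeneralization of that table made by the opposing learner. Here these three sets are made equal again whenever an attempt at diagonalization fails. In the end either all three coincide, or an additional explanatory learner can identify the target.

**Theorem 11** *There is a class $\mathcal L\notin\mathbf{NUShTxtBc}$ which is $\Theta$-learnable for every team type $\Theta$ with an obstruction. If all bounds of $\Theta$ are $1$, all team members can be chosen non U-shaped on $\mathcal L$.*

**Proof.** For each $e$ we construct a class $\mathcal L_e$ of nonempty subsets of $X_e=\{\langle e,x\rangle:x\in\mathbb N\}$, and we put $\mathcal L=\bigcup_e\mathcal L_e$.

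Fix $e$. Let $T_e$ be the text $\langle e,0\rangle\,\langle e,1\rangle\ldots$ and let $D_n=\mathrm{content}(T_e[n])$. Let $Y_n=W_{\varphi_e(T_e[n])}$, with $Y_n=\emptyset$ if the computation diverges. Three sets $V_1,V_2,V_3$ are enumerated in rounds, uniformly in $e$. A round starts with $V_1=V_2=V_3=D_m$ for some $m$, initially $m=1$. It has two phases.

- **(Search)** Enumerate more and more of $X_e$ into $V_1$ while searching for an $n\ge m$ with $D_{n+1}\subseteq Y_n$. If one is found, go to (Copy).
- **(Copy)** Enumerate $D_n$ into $V_2$. Copy $Y_n$ into $V_3$ until an element outside $X_e$ appears in $Y_n$; such an element is not copied. If this happens, choose $m'>n$ such that $D_{m'}$ contains everything enumerated into $V_1,V_2,V_3$ so far. Extend all three sets to $D_{m'}$ and start a new round.

There are three outcomes.

(a) There are infinitely many rounds. Then $V_1=V_2=V_3=X_e$. Put $\mathcal L_e=\{X_e\}$.

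(b) Some search phase never ends. Then $V_1=X_e$. Put $\mathcal L_e=\{X_e\}$.

(c) Some copy phase never ends. Then $V_2=D_n$ is a proper subset of $V_3=Y_n\subseteq X_e$. Put $\mathcal L_e=\{D_n,Y_n\}$.

In every outcome, $\mathcal L_e\subseteq\{V_1,V_2,V_3\}$.

Suppose that $\varphi_e$ is a $\mathbf{TxtBc}$-learner for $\mathcal L$. In outcomes (a) and (b), infinitely many $Y_n$ differ from $X_e\in\mathcal L$, which is impossible. So (c) holds. Since $D_n\in\mathcal L$, the learner conjectures $D_n$ on $T_e[n]\#^r$ for some $r$. Extend this sequence to a text for $Y_n$. On this text the learner is correct at length $n$ and wrong at length $n+r$. Hence $\mathcal L\notin\mathbf{NUShTxtBc}$.

Now let $A,B_1,B_2,B_3$ be an obstruction of $\Theta$. All team members conjecture $\emptyset$ until the first number in the input reveals $e$. After that they behave as follows.

For $i\in A$ let $J_i=\{h:i\in B_h\}$, or $J_i=\{1\}$ if this set is empty. Then $1\le|J_i|\le b_i$. Among fixed indices for the sets $V_h$ with $h\in J_i$, member $i$ outputs one with maximal agreement with the input. By Lemma 5 it $b_i$-succeeds on every text for each of these sets. If $b_i=1$, it never changes its mind once $e$ is known, so it is non U-shaped on $\mathcal L$.

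Every member outside $A$ uses the following learner $\mathbf O$. On input $\sigma$, it runs the construction for $|\sigma|$ steps and inspects the current phase. In a search phase its guess is $X_e$. In a copy phase its guess is $D_n$ if $\mathrm{content}(\sigma)\subseteq D_n$, and $Y_n$ otherwise. It outputs an index which enumerates the guess, and which also enumerates all of $\mathbb N$ if the inspected phase ever ends. This index depends only on $e$, on the round and phase, and on which guess was made.

Since $\emptyset,\mathbb N\notin\mathcal L$, the learner $\mathbf O$ can be correct only in a phase which never ends. In such a phase it changes its mind at most once, on seeing that the guess $D_n$ is wrong. So $\mathbf O$ is non U-shaped on $\mathcal L$. In outcomes (b) and (c) it $1$-succeeds on all texts for members of $\mathcal L_e$.

In outcome (a), all members of $A$ succeed. In outcomes (b) and (c) the target is some $V_h$, and all members of $B_h$ succeed: those in $A$ because $h\in J_i$, and the others because they use $\mathbf O$. ∎

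Theorems 10 and 11 show that a team type admits non U-shaped aggregation exactly when it has no obstruction. For ordinary teams this is a counting condition.

**Corollary 12** *For all positive integers $a\le c$ and $b$,*
$$[a,c]\mathbf{TxtFex}_b\subseteq\mathbf{NUShTxtBc}\iff(6-b)\,a>3c.$$
*Furthermore, $[a,c]\mathbf{NUShTxtEx}\subseteq\mathbf{NUShTxtBc}$ iff $a/c>3/5$.*

**Proof.** It suffices to show that an obstruction exists iff $3(2a-c)\le ab$.

Given an obstruction, shrink $A$ to exactly $a$ elements. Each $B_h$ meets $A$ in at least $2a-c$ elements, and each element of $A$ is counted at most $b$ times. This gives the inequality.

Conversely, assume the inequality and let $k=\max(0,2a-c)$, so that $k\le a$ and $3k\le ab$. Let $A=\{1,\ldots,a\}$. Take the first $3k$ terms of the periodic sequence $1,\ldots,a,1,\ldots,a,\ldots$ and cut them into three consecutive blocks of length $k$. Each block has $k$ distinct elements, and each element of $A$ occurs at most $b$ times in total. Let $B_h$ consist of block $h$ together with $\{a+1,\ldots,c\}$. Then $|B_h|=k+c-a\ge a$, so $A,B_1,B_2,B_3$ is an obstruction. ∎

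The same class shows that Theorem 7 is optimal. Theorem 20 and Corollary 24 of [5] treat the cases $k=1$ and $n=2,3$ of the next statement.

**Corollary 13** *Let $1\le k\le n$. There is a machine which, given any list of $n$ indices, $\mathbf{NUShTxtBc}$-learns every language enumerated by at least $k$ entries of the list, if and only if $n<3k$.*

**Proof.** If $n<3k$, apply Theorem 7. If $n\ge3k$, such a machine would yield a $\mathbf{NUShTxtBc}$-learner for the class of Theorem 11. That learner conjectures $\emptyset$ until $e$ is known. It then runs the machine with a list containing at least $k$ copies of an index for each of $V_1,V_2,V_3$. ∎

## 6 Probabilistic Learning and Vacillation with 2 Indices

A *probabilistic learner* (see Pitt [13]) also reads a sequence $\omega$ of fair coin tosses. Its hypothesis at time $t$ is a total computable function of $T[t]$ and $\omega[t]$. Above the cut-off, the coin, the risk of failure and the U-shapes can all be removed together. The success probabilities need not be bounded away from the cut-off.

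**Theorem 14** *Let $b\in\{1,2\}$ and $p=3/(6-b)$. If a probabilistic learner $b$-succeeds with probability greater than $p$ on every text for every member of $\mathcal L$, then $\mathcal L\in\mathbf{NUShTxtBc}$. This fails if "greater than $p$" is replaced by "at least $p$".*

**Proof.** Let $T$ be a text for $L\in\mathcal L$. Let $F_t(\omega)$ be the set of the $b$ most recent distinct hypotheses at time $t$ in the run $\omega$, as in Lemma 4.

A *certificate* consists of a number $u$, distinct nonempty sets $G_1,\ldots,G_r$ of at most $b$ indices each, and positive rationals $q_1,\ldots,q_r$ with sum $q>p$. It is *valid* if each event
$$\Omega_j=\{\omega:F_v(\omega)=G_j\text{ for all }v\ge u\}$$
has probability at least $q_j$.

The sets $F_t(\omega)$ converge on every successful run, by the proof of Lemma 4. So a valid certificate exists by countable additivity. A certificate is invalid iff there are $j$ and $t\ge u$ with
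$$\Pr\big[F_v=G_j\text{ for all }v\text{ with }u\le v\le t\big]<q_j.$$
This inequality is decidable from $T[t]$. A deterministic learner which always selects the first certificate not yet refuted therefore converges to a valid one.

Turn the selected certificate into a ballot. For each $j$ and each $e\in G_j$ there is a position $(j,e)$ with index $e$ and weight $q_j$. The quorums are the sets of positions of weight greater than $bq/3$. The total weight lies between $q$ and $bq$, so there is a quorum and the ballot is narrow.

For a valid certificate, the events $\Omega_j$ are disjoint. If $G_j$ contains no index for $L$, then $\Omega_j$ consists of unsuccessful runs. So the positions carrying indices for $L$ have weight greater than $q-(1-p)$. Since
$$1-p=p\,(1-b/3)<q\,(1-b/3),$$
this weight exceeds $bq/3$. Thus the final ballot supports $L$, and Theorem 8 applies.

For the last assertion, take the $[3,5]\mathbf{TxtEx}$-team or the $[3,4]\mathbf{TxtFex}_2$-team from Theorem 11 and follow a uniformly chosen member. The choice can be made by rejection sampling, which ends with probability $1$. ∎

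For $b=2$, the separation $[5,6]\mathbf{TxtFex}_2\not\subseteq\mathbf{TxtFex}_2$ from [11] shows that Corollary 12 covers classes outside $\mathbf{TxtFex}_2$. The next proposition shows the same for $b=1$, because $5/8>3/5$. No novelty is claimed for it. The argument is of the kind used in [11,12] and in lower bounds for on-line chain partitions [7].

**Proposition 15** $[5,8]\mathbf{TxtEx}\not\subseteq\mathbf{TxtFex}_2$.

**Proof.** For each $e$, let $F=F^2_{\varphi_e}$, which may be partial. Enumerate sets $V_1,\ldots,V_5\subseteq X_e$ in rounds. A round starts with a sequence $\sigma$, initially $\langle e,0\rangle$, and with all five sets equal to $D=\mathrm{content}(\sigma)$. Let $x,y$ be the two least elements of $X_e-D$.

Throughout the round, search for $\tau\in\mathrm{seg}(D\cup\{x,y\})$ such that $F(\sigma\tau)$ and $F(\sigma)$ are defined and different. If one is found, put $x,y$ into all five sets and start a new round with $\sigma\tau xy$. Until then, carry out these steps.

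1. Put $x$ into $V_1,V_2$ and $y$ into $V_3,V_4$. Wait for distinct $g,h\in F(\sigma)$ with $x\in W_g$ and $y\in W_h$.
2. Put $x,y$ into $V_2,V_3$. Wait until $y\in W_g$ or $x\in W_h$.
3. If $y\in W_g$ was found, put $x$ into $V_5$. Otherwise put $y$ into $V_5$.

Let the class consist, for all $e$, of the sets occurring at least twice among $V_1,\ldots,V_5$. Five learners read off $e$ and conjecture $V_1,\ldots,V_5$, respectively. Three more output a canonical index for the content of the input. If there are infinitely many rounds, the first five succeed. Otherwise the target is finite, and the last three succeed together with at least two of the first five.

Suppose that $\varphi_e$ is a $\mathbf{TxtFex}_2$-learner for the class. With infinitely many rounds, $F$ would diverge on a text for $X_e$, contrary to Lemma 4. So there is a last round. Its set $F(\sigma)$ must contain an index for every member of the class within $X_e$. If step 1 never ends, this fails for $D\cup\{x\}$ or $D\cup\{y\}$. If step 2 never ends, it fails for $D\cup\{x,y\}$. Otherwise it fails for $V_5$, which then equals $V_1$ or $V_4$. ∎

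## 7 Summary and Final Discussion

The results are these.

- $[a,c]\mathbf{TxtFex}_b\subseteq\mathbf{NUShTxtBc}$ iff $(6-b)a>3c$.
- $[a,c]\mathbf{NUShTxtEx}\subseteq\mathbf{NUShTxtBc}$ iff $a/c>3/5$.
- An arbitrary team type admits non U-shaped aggregation iff it has no obstruction.
- The cut-offs $3/5$ and $3/4$ also hold for probabilistic learners.
- Lists of $n$ grammars with at least $k$ correct entries admit uniform non U-shaped learning iff $n<3k$.

The table places the new cut-offs among the known ones. Each entry is the success ratio which a team of $\mathbf{TxtFex}_b$-learners has to exceed, and "none" means that no ratio suffices.

| Single learner | $b=1$ | $b=2$ | $b\ge3$ |
|---|---|---|---|
| $\mathbf{TxtEx}$ | $2/3$ [12] | none [6] | none [6] |
| $\mathbf{NUShTxtBc}$ | $\mathbf{3/5}$ | $\mathbf{3/4}$ | none [5] |
| $\mathbf{TxtBc}$ | $1/2$ | $1/2$ | $1/2$ |

For explanatory teams with $1/2<a/c\le3/5$, there are tasks on which no team member is U-shaped and a single learner can do the work of the whole team, yet every such learner is U-shaped. Within Gold's model, the requirement to give one answer at a time can thus be the cause of a U-shape. Whether anything similar happens when children combine competing strategies is an empirical question which these theorems do not decide.
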